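# Tight Approximation Thresholds for Wasserstein-Robust Combinatorial Policies with Side Information

Claude

*Autonomous unpublished manuscript*

A binary linear optimization problem remains tractable when it is made robust against an $\ell_1$-Wasserstein ball on a box of outcomes. We determine how much of this tractability survives when a deterministic policy responds to $d$ covariates that are also subject to perturbation. Given $S$ samples, normalized costs and a slack $\varepsilon$ in the target, we compute from nominal problems alone a policy whose fragility is within a factor $O(\min\{d,\log S\}/\varepsilon^2)$ of the best among all deterministic policies. Unless P = NP, the order $d/\varepsilon^2$ is optimal for every fixed dimension, every norm and every small $\varepsilon$, already for shortest paths in series-parallel graphs. Under the $\ell_\infty$ norm, a tree-based static policy attains it. Under the $\ell_1$ norm with unrestricted dimension, $\log S/\varepsilon^2$ is optimal as well. For independent binary choices under an $\ell_p$ norm in fixed dimension, the threshold is $\Theta(d^{\max\{1/p,1/2\}}/\varepsilon^2)$. The same thresholds govern the radius in distributionally robust optimization.

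*Key words:* robust satisficing, robust optimization, prescriptive analytics, side information, hardness of approximation

## 1. Introduction

Routing, assignment and selection decisions are often made after observing side information, such as the weather. Prescriptive analytics uses past data to turn this information into decisions (Bertsimas and Kallus 2020). Wasserstein robust optimization (Esfahani and Kuhn 2018) and robust satisficing (Long et al. 2023) protect such decisions against errors in the empirical distribution.

Since Bertsimas and Sim (2003), a main attraction of robust combinatorial optimization has been that a solver for the nominal problem can also solve the robust one. Long et al. (2023) establish this for robust satisficing. Jackiewicz et al. (2023) and Villuendas et al. (2026) study other Wasserstein models with discrete decisions. All of these works choose a single decision. For policies, Zhang et al. (2024) solve the feature-based newsvendor problem, whose decision is a scalar, and Yang et al. (2022) change the distance to causal transport.

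Chen et al. (2023) formulate robust satisficing over interpretable tree-based policies. To handle combinatorial decisions they introduce a *localized* model, in which a sample is transported only within its own leaf. Each step of their method then solves one nominal problem per leaf. However, localization omits a basic risk: a small change in the side information can trigger the decision of another leaf. This raises two questions. Can a nominal solver protect against that risk? Could a different method, perhaps with a policy that is not interpretable, do substantially better?

### Summary of contributions

We study deterministic policies, binary decisions and linear costs normalized to unit range. Our lower bounds assume P ≠ NP, and those involving a slack $\varepsilon$ require it to be below an absolute constant.

(i) With suitably chosen cells, one nominal problem per cell gives a guarantee for the original, nonlocalized model. The loss in fragility is $O(\min\{d,\log S\}/\varepsilon^2)$ against all policies. Under the $\ell_\infty$ norm, a decision tree achieves $O(d/\varepsilon^2)$.

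(ii) Our main result is a matching lower bound for shortest paths. For every fixed $d$ and every norm, no polynomial-time algorithm improves on $d/\varepsilon^2$ by more than an absolute constant, whatever form its policy takes.

(iii) For independent binary choices under $\ell_p$ norms in fixed dimension, the threshold is $\Theta(d^{\max\{1/p,1/2\}}/\varepsilon^2)$. Thus, under the Euclidean norm, two nominally easy problems have different thresholds. We also find the thresholds for this problem in unrestricted dimension when $p\in\{1,2\}$.

(iv) Some slack is necessary. Without it, even an exponential approximation of the fragility is NP-hard, with one covariate and a given two-leaf tree.

The closest hardness result we know is that of Goerigk et al. (2024). They show that choosing optimal leaf solutions for a given tree is NP-hard under budgeted perturbations. To our knowledge, no approximation threshold was known for the present model.

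Several of our tools are borrowed. Comparison with an optimum at a larger radius appears in tolerant robust learning (Ashtiani et al. 2023). Our cells come from region growing (Awerbuch 1985), and their dependence on dimension parallels Gupta et al. (2003). Our second algorithm combines Lipschitz classifiers (von Luxburg and Bousquet 2004), averaging over random partitions (Lee and Naor 2005) and threshold rounding (Kleinberg and Tardos 2002). Feige et al. (2007) connect surface area with two-prover games for a different purpose. The reductions are our main technical contribution.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$, and $e_j$ is the $j$th unit vector. A decision is denoted by $x$ and a policy by $\boldsymbol x$. Logarithms have base two. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2. Combinatorial prescriptive analytics with side information

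The side information $u$ lies in a bounded box $\mathcal U\subset\mathbb R^d$, equipped with a norm $\|\cdot\|$. The outcome $v$ lies in a box $\mathcal V=[\underline v,\bar v]\subset\mathbb R^n$, equipped with the $\ell_1$ norm. As in Example 3 of Chen et al. (2023), a decision $x\in\mathcal D\subseteq\{0,1\}^n$ has cost
$$g(x,v)=\sum_{i\in[n]}c_iv_ix_i,\qquad c\ge0 .$$
A *nominal problem* minimizes a linear function over $\mathcal D$. A *policy* is any map $\boldsymbol x:\mathcal U\to\mathcal D$. The data are $S\ge2$ samples $(\hat u_s,\hat v_s)\in\mathcal U\times\mathcal V$.

For $\kappa\ge0$, define
$$h_s^\kappa(x)=\sup_{v\in\mathcal V}\{g(x,v)-\kappa\|v-\hat v_s\|_1\}
=\sum_{i\in[n]}\big(c_i\hat v_{si}+(c_i-\kappa)^+(\bar v_i-\hat v_{si})\big)x_i,$$
$$R_\kappa(\boldsymbol x)=\frac1S\sum_{s\in[S]}\sup_{u\in\mathcal U}\big\{h_s^\kappa(\boldsymbol x(u))-\kappa\|u-\hat u_s\|\big\}. \tag{1}$$
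Both are nonincreasing in $\kappa$. The *fragility* of a policy at target $\tau$ and its *worst-case cost* at radius $\Gamma$ are
$$\kappa_\tau(\boldsymbol x)=\inf\{\kappa\ge0: R_\kappa(\boldsymbol x)\le\tau\},\qquad
Z_\Gamma(\boldsymbol x)=\inf_{\kappa\ge0}\{\kappa\Gamma+R_\kappa(\boldsymbol x)\}.$$
These are the objectives of Problems (9) and (7) of Chen et al. (2023), the dual forms of type-1 Wasserstein robust satisficing and robust optimization. We write $R^*_\kappa$, $\kappa^*_\tau$ and $Z^*_\Gamma$ for the infima over all policies.

**Assumption 1.** *For all $\kappa\ge0$, $s\in[S]$ and $x,x'\in\mathcal D$, we have $h^\kappa_s(x)-h^\kappa_s(x')\le1$.*

This assumption fixes the unit of cost and is in force throughout. It holds, for instance, if $g$ takes values in $[0,1]$.

**Example 1 (Shortest paths).** Here $\mathcal D$ consists of the source-to-sink paths of a directed series-parallel graph. Parallel arcs are allowed.

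**Example 2 (Independent choices).** Here $\mathcal D=\{(y,\mathbf 1-y):y\in\{0,1\}^{n/2}\}$, so a nominal problem takes the cheaper item from each pair. These decisions are also the paths, and the spanning trees, of a chain of doubled edges.

### Approximate policies

**Definition 1.** Let $C>0$ and $\varepsilon\in(0,1]$. An algorithm is a *$(C,\varepsilon)$-approximation*

- for robust satisficing if, given $\tau$ with $\kappa^*_\tau<\infty$, it returns a policy with $\kappa_{\tau+\varepsilon}(\boldsymbol x)\le C\kappa^*_\tau$;
- for robust optimization if, given $\Gamma$, it returns a policy with $Z_\Gamma(\boldsymbol x)\le Z^*_{C\Gamma}+\varepsilon$.

A polynomial-time algorithm must return a policy that can be evaluated in polynomial time. Its form is otherwise unrestricted. Our algorithms treat distances as exact numbers, since rounding affects only the constants. Our hard instances have rational data.

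## 3. A localized policy with a global guarantee

Let $m=\min\{d,\log S\}$. Given $\kappa>0$, set
$$\rho=\frac{\varepsilon}{2\kappa},\qquad J=\Big\lceil\frac{8m}{\varepsilon}\Big\rceil,\qquad \delta=\frac{\rho}{4J},\qquad r_j=\frac\rho2+2j\delta .$$
Let $N(z,r)$ count the remaining samples within distance $r$ of $z$. Repeat the following steps for $\ell=1,2,\dots$ until no sample remains.

1. Choose a remaining sample location $z_\ell$ that maximizes $N(z_\ell,\rho/2)$.
2. Find $j\in\{0,\dots,J-1\}$ with $N(z_\ell,r_{j+1})\le(1+\varepsilon/2)N(z_\ell,r_j)$.
3. Let $\mathcal B_\ell$ be the closed ball of radius $r_j+\delta$ around $z_\ell$. Remove the remaining samples within distance $r_{j+1}$ of $z_\ell$, and call this group $\mathcal S_\ell$.
4. Solve the nominal problem $x_\ell\in\arg\min_{x\in\mathcal D}\sum_{s\in\mathcal S_\ell}h_s^\kappa(x)$.

The policy is a list of rules. It uses $x_\ell$ for the first ball $\mathcal B_\ell$ that contains $u$, and $x_1$ if there is none. We run the procedure over a geometric sequence of values of $\kappa$.

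**Theorem 1.** *For every $\mathcal D$, every norm and every $\varepsilon\in(0,1]$, both models have a $(144m/\varepsilon^2,\varepsilon)$-approximation. It solves at most $S$ nominal problems for each of polynomially many values of $\kappa$. Its other work is polynomial in the input size and $1/\varepsilon$.*

*Under the $\ell_\infty$ norm, the same resources give a $(24d/\varepsilon^2,\varepsilon)$-approximation whose policy is constant on the leaves of an axis-parallel tree with at most $S$ leaves.*

*Proof.* See Appendix A.

**Remark 1.** Step 4 is the leaf problem of Chen et al. (2023). The guarantee comes from the cells, which are small and have few samples near their boundaries. We make no such claim for cells obtained by greedy splitting.

## 4. Optimality under every norm

The procedure makes no attempt to coordinate the decisions of neighboring cells. Our main result shows that, in the worst case, efficient coordination gains only a constant factor.

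**Theorem 2.** *There are absolute constants $c_0,\varepsilon_0>0$ with the following property. Fix any $d\ge1$, any norm on $\mathbb R^d$ and any rational $\varepsilon\in(0,\varepsilon_0]$. Unless* P = NP*, neither model has a polynomial-time $(c_0d/\varepsilon^2,\varepsilon)$-approximation for the shortest paths of Example 1.*

*Proof.* See Appendix A.

The reduction splits a hard labeling problem into easy parts and places them at different sites of the unit ball. A path selects a site and a labeling that solves the part stored there. If one labeling solves all parts, the policy can follow the side information without changing labels. Otherwise, a policy that follows the side information must often use labels that occupy exponentially small volumes. By the Brunn–Minkowski inequality, such sets have large boundaries in every norm.

**Remark 2.** Under the $\ell_\infty$ norm in fixed dimension, tree-based static policies therefore attain the best worst-case order available in polynomial time. Forests and neural networks cannot improve this order. We have not optimized the constants, which are far apart.

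## 5. Independent choices

Hardness persists even when the nominal problem is solved by inspection. For $p\in[1,\infty]$, let $\alpha=\max\{1/p,1/2\}$.

**Theorem 3.** *There are absolute constants $c_0,\varepsilon_0>0$ with the following property. Fix $p\in[1,\infty]$ and a rational $\varepsilon\in(0,\varepsilon_0]$, and consider Example 2 under the $\ell_p$ norm. Unless* P = NP*, neither model has a polynomial-time $(C,\varepsilon)$-approximation with*

*(a) $C=c_0d^\alpha/\varepsilon^2$, for any fixed $d\ge1$; or*

*(b) $C=c_0(\log S)^\alpha/\varepsilon^2$, when $d$ is part of the input, even if $d\le\log S$.*

*Proof.* See Appendix A.

The same construction explains the slack in Definition 1.

**Proposition 1.** *Fix an integer $k\ge1$. For Example 2 with $d=1$, it is NP-hard to distinguish between the following cases:*

*(a) some policy that is constant on each half of $\mathcal U$ has $\kappa_\tau(\boldsymbol x)\le1$;*

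*(b) $\kappa^*_\tau\ge2^{S^k}$.*

*Proof.* See Appendix A.

### A matching algorithm

For $p>1$, the bound of Theorem 1 can be improved by letting each choice switch on its own boundary. Call the sample locations *$\sigma$-separable* if, for every $\rho>0$, they have a random partition into parts of diameter at most $\rho$ that separates each pair $u,u'$ with probability at most $\sigma\|u-u'\|/\rho$.

Finite subsets of $\ell_p^d$ are $O(d^\alpha)$-separable. This is due to Charikar et al. (1998) for $p\le2$ and to Naor (2024) for $p>2$. By the lemma of Johnson and Lindenstrauss (1984), $S$ Euclidean points are therefore also $O(\sqrt{\log S})$-separable.

**Theorem 4.** *In Example 2, suppose the sample locations are $\sigma$-separable for a known $\sigma\ge1$. Then both models have a deterministic polynomial-time $(16\sigma/\varepsilon^2,\varepsilon)$-approximation for every $\varepsilon\in(0,1]$.*

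*Proof.* See Appendix A.

**Table 1. Best factor achievable in polynomial time, for small fixed $\varepsilon$ and assuming P ≠ NP**

| Decisions | Norm | Dimension | Threshold |
|---|---|---|---|
| Shortest paths | any | fixed | $\Theta(d/\varepsilon^2)$ |
| Independent choices | $\ell_p$ | fixed | $\Theta(d^{\alpha}/\varepsilon^2)$ |
| Either | $\ell_1$ | unrestricted | $\Theta(\log S/\varepsilon^2)$ |
| Independent choices | $\ell_2$ | unrestricted | $\Theta(\sqrt{\log S}/\varepsilon^2)$ |

**Remark 3.** For Euclidean shortest paths in unrestricted dimension, these theorems leave a gap between $\sqrt{\log S}$ and $\log S$. The lower bounds also do not cover policies that randomize after observing $u$.

## A. Proofs

We begin with two lemmas that let us treat both models together.

**Lemma 1.** *Suppose that for each $\kappa>0$ we can compute a policy $\boldsymbol x^\kappa$ and a number $B(\kappa)$ with*
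$$R_{C\kappa}(\boldsymbol x^\kappa)\le B(\kappa)\le R^*_\kappa+\varepsilon. \tag{2}$$
*Then polynomially many such computations and one nominal problem give a $(2C,\varepsilon)$-approximation for both models.*

*Proof.* The function $h_s^0$ does not depend on $s$. Hence one nominal problem gives a constant policy $\boldsymbol x^0$ that attains $B(0):=R_0^*$. Let $W>0$ bound the diameter of $\mathcal U\times\mathcal V$ in the sum of the two norms. Then $R_0^*\le R^*_\kappa+\kappa W$. Put $\kappa_{\min}=\varepsilon/W$.

Choose $\kappa_{\max}\ge\max\{\kappa_{\min},\|c\|_\infty\}$ so that distinct sample locations are at least $2/\kappa_{\max}$ apart. Take an empirically optimal decision at each sample location, and let every $u$ use the decision of a nearest location. Changing a sample's decision then requires moving it by at least $1/\kappa_{\max}$. By Assumption 1, for $\kappa\ge\kappa_{\max}$ this policy has $R_\kappa$ equal to the minimum empirical cost. That cost bounds every $R_\kappa$ from below, so $R^*_\kappa$ is constant on $[\kappa_{\max},\infty)$.

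Let $G$ consist of zero and the powers of two in $[\kappa_{\min},2\kappa_{\max}]$. For every $\kappa'\ge0$ there is $\kappa\in G$ with
$$\kappa\le2\kappa',\qquad B(\kappa)\le R^*_{\kappa'}+\varepsilon. \tag{3}$$
Indeed, take zero if $\kappa'<\kappa_{\min}$. Otherwise round $\min\{\kappa',\kappa_{\max}\}$ up to a power of two.

For satisficing, return $\boldsymbol x^\kappa$ for the smallest $\kappa\in G$ with $B(\kappa)\le\tau+\varepsilon$. Letting $\kappa'\downarrow\kappa^*_\tau$ in (3) gives $\kappa\le2\kappa^*_\tau$, and (2) gives the claim. For robust optimization, minimize $C\kappa\Gamma+B(\kappa)$ over $G$. By (2) and (3), the resulting policy has $Z_\Gamma\le2C\kappa'\Gamma+R^*_{\kappa'}+\varepsilon$ for every $\kappa'$. □

All our hard instances have $c=\mathbf 1$, $\mathcal V=[0,1]^n$ and observed costs $g(x,\hat v_s)\in[0,1]$. In each of them, $\mathbf 1^\top x$ is constant on $\mathcal D$. Since
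$$h^\kappa_s(x)=\min\{\kappa,1\}\,\hat v_s^\top x+(1-\kappa)^+\mathbf 1^\top x,$$
Assumption 1 holds and $h_s^1=g(\cdot,\hat v_s)$. The box $\mathcal U$ is any box containing the sample locations.

Define
$$\hat Z_\Gamma(\boldsymbol x)=\min_{\kappa\ge0}\Big\{\kappa\Gamma+\frac1S\sum_{s}\max_{s'\in[S]}\big[g(\boldsymbol x(\hat u_{s'}),\hat v_s)-\kappa\|\hat u_{s'}-\hat u_s\|\big]\Big\}.$$
This lies between the empirical cost of $\boldsymbol x$ and $Z_\Gamma(\boldsymbol x)$. It is the value of a linear program that uses only the decisions at sample locations.

Call sample $s$ *$(r,\gamma)$-exposed* if some sample location within distance $r$ of $\hat u_s$ carries a decision that raises the cost of $s$ by at least $\gamma$. If at least a fraction $\pi$ of the samples are exposed, then
$$\hat Z_{\pi r}(\boldsymbol x)\ge\text{empirical cost of }\boldsymbol x+\pi\gamma, \tag{4}$$
because $\kappa\pi r+\pi(\gamma-\kappa r)^+\ge\pi\gamma$ for all $\kappa\ge0$.

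**Lemma 2.** *Suppose an NP-hard decision problem reduces in polynomial time to instances with parameters $\tau$ and $\Gamma>0$ such that:*

- *in yes instances, $R_1^*\le\tau$;*
- *in no instances, every policy has $\hat Z_\Gamma(\boldsymbol x)\ge\tau+3\varepsilon$.*

*Then a polynomial-time $(C,\varepsilon)$-approximation for either model with $C\le\varepsilon/\Gamma$ implies* P = NP.

*Proof.* In a yes instance, $\kappa_\tau^*\le1$ and $Z^*_{C\Gamma}\le\tau+C\Gamma$. Either algorithm therefore returns a policy with
$$\hat Z_\Gamma(\boldsymbol x)\le Z_\Gamma(\boldsymbol x)\le\tau+\varepsilon+C\Gamma\le\tau+2\varepsilon.$$
Run the algorithm and evaluate its policy at the sample locations. Reject if it exceeds its time bound or produces an infeasible decision. Otherwise, computing $\hat Z_\Gamma$ to accuracy $\varepsilon/3$ decides the instance. □

**Proof of Theorem 1.** We first show that Step 2 succeeds. Among the remaining locations within distance $\rho$ of $z_\ell$, take a maximal set with pairwise distances exceeding $\rho/2$. Comparing volumes shows that it has at most $5^d$ points. The balls of radius $\rho/2$ around these points cover those locations, so Step 1 gives
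$$N(z_\ell,\rho)/N(z_\ell,\rho/2)\le\min\{5^d,S\}\le e^{2m}.$$
If Step 2 failed, this ratio would exceed $(1+\varepsilon/2)^J\ge e^{\varepsilon J/4}\ge e^{2m}$.

Let $A=\frac1S\sum_\ell\sum_{s\in\mathcal S_\ell}h^\kappa_s(x_\ell)$. For any policy $\boldsymbol x$, taking $u=z_\ell$ for $s\in\mathcal S_\ell$ in (1) gives
$$R_\kappa(\boldsymbol x)\ge\frac1S\sum_\ell\sum_{s\in\mathcal S_\ell}h_s^\kappa(\boldsymbol x(z_\ell))-\kappa\rho\ge A-\varepsilon/2. \tag{5}$$

Call $s\in\mathcal S_\ell$ *protected* if it lies within the chosen radius $r_j$ of $z_\ell$. By Step 2, at most $\varepsilon S/2$ samples are unprotected. Every point within distance $\delta$ of a protected sample lies in $\mathcal B_\ell$. It lies in no earlier ball, because the sample survived the earlier removals. Our policy $\boldsymbol x^\kappa$ therefore uses $x_\ell$ there.

Evaluate (1) at $1/\delta\ge\kappa$. By Assumption 1, a protected sample contributes at most $h_s^\kappa(x_\ell)$, and any other sample contributes at most $h_s^\kappa(x_\ell)+1$. Hence
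$$R_{1/\delta}(\boldsymbol x^\kappa)\le A+\varepsilon/2. \tag{6}$$
Since $1/\delta=8J\kappa/\varepsilon\le72m\kappa/\varepsilon^2$, Lemma 1 applies with $B(\kappa)=A+\varepsilon/2$.

For the $\ell_\infty$ norm, instead put $J=\lceil2d/\varepsilon\rceil$ and $\delta=\rho/(2J)$. In each coordinate, consider the $J$ sets of cuts $2j\delta+\rho\mathbb Z$, $0\le j<J$. Their open $\delta$-neighborhoods are disjoint. Choose one whose neighborhood contains at most $S/J$ samples. The chosen cuts form a grid, and all but $\varepsilon S/2$ samples are at distance at least $\delta$ from every cut.

Grow a tree by using any grid cut that separates samples of the current node. It has at most $S$ leaves, and the samples of each leaf lie in one grid cell. Use these groups in Step 4, with any sample location of the group as $z_\ell$. The proofs of (5) and (6) apply, now with $1/\delta\le12d\kappa/\varepsilon^2$. □

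**Proof of Theorem 2.** A *label cover* instance consists of a bipartite graph with vertex set $I$, an alphabet $\Sigma$, and a nonempty set of allowed label pairs for each edge. We use the following known result.

> There is an absolute integer $\Delta_0\ge2$ such that, for each fixed $d$, it is NP-hard to distinguish instances on $\Delta_0^d$-regular graphs in which some labeling satisfies every edge from those in which every labeling satisfies less than a fraction $10^{-9d}$ of the edges.

To obtain this form, start from the clause-variable game of gap 3SAT-5 (Arora et al. 1998, Feige 1998). Taking three copies of each clause and five of each variable makes it 15-regular without changing its value. Then apply the theorem of Raz (1998), with the number of repetitions a sufficiently large constant multiple of $d$.

Put $\Delta=\Delta_0^d$. By König's theorem, the edges split into $\Delta$ perfect matchings.

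*Geometry.* Set
$$\rho=\frac1{4\Delta_0},\qquad \beta=\frac{3\varepsilon}\rho,\qquad \delta=\frac{144\varepsilon}d .$$
Choose $\varepsilon_0$ so that $\delta d\le1/80$, $\delta\le\rho$ and $\beta\le1/12$.

Let $K$ be the unit ball of the norm. Choose a rational $\eta>0$ with $Q=[-\eta/2,\eta/2)^d\subseteq(\delta/4)K$, and let $P=K\cap\eta\mathbb Z^d$. For $F\subseteq P$, put
$$\nu(F)=\frac{\operatorname{vol}(F+Q)}{\operatorname{vol}K}=\frac{|F|\eta^d}{\operatorname{vol}K}.$$
Since $(1-\delta/4)K\subseteq P+Q\subseteq(1+\delta/4)K$, we have $1/2\le\nu(P)\le2$. Comparing volumes gives two facts.

(G1) A ball of radius $r$ contains at most a fraction $2(r+\rho)^d$ of $P$.

(G2) The fraction of points of $P$ with norm above $1-\delta$ is at most $2[(1+\delta/4)^d-(1-5\delta/4)^d]\le4\delta d$.

Let $\mathcal N\subseteq P$ be a maximal set with pairwise distances exceeding $\rho$, and call its points *sites*. Every point of $P$ is within distance $\rho$ of a site. By (G1) and by packing balls of radius $\rho/2$,
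$$\Delta=(4\rho)^{-d}\le|\mathcal N|\le(3/\rho)^d.$$
Assign a matching $M_\zeta$ to each site $\zeta$, using each matching at most $2|\mathcal N|/\Delta$ times. Let $\operatorname{dist}(\zeta,z)$ be $\|\zeta-z\|$ rounded up to a multiple of $\rho$; it is at most 3. The sets $P$ and $\mathcal N$ and these distances do not depend on the label cover instance.

*Decisions.* A decision is a site $\zeta$ together with a labeling $a\in\Sigma^I$ that satisfies every edge of $M_\zeta$. These are the paths of the following series-parallel graph. There is one parallel branch for each site. The branch starts with a single arc and then passes through one bundle of parallel arcs for each edge of $M_\zeta$. The bundle has one arc for each allowed label pair. All paths have the same number of arcs.

*Samples.* Identify $\Sigma$ with a subset of $\mathbb F_2^k$, where $k=\lceil\log|\Sigma|\rceil$. Let $\Phi$ be the set of affine maps $\mathbb F_2^k\to\mathbb F_2=\{0,1\}$. For a uniformly random $\phi\in\Phi$, the values at two distinct labels are independent fair bits.

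Create one sample for each $(z,i,\phi)\in P\times I\times\Phi$. Its location is $2\beta z$, and its cost is
$$\tfrac12\phi(a_i)+\beta\operatorname{dist}(\zeta,z)\in[0,1].$$
This cost is linear in the path. In each branch, the first term is charged in the unique bundle whose edge contains $i$, and the second on the initial arc. Set
$$\tau=\tfrac14+2\beta\rho=\tfrac14+6\varepsilon,\qquad \Gamma=36\varepsilon\cdot2\beta\delta .$$

*Yes instances.* Let $a^*$ satisfy every edge. At $u$, use $a^*$ and a site $\zeta$ nearest to $u/(2\beta)$. For every $z\in P$, the triangle inequality gives $\|\zeta-z\|\le2\|u/(2\beta)-z\|+\rho$. Hence
$$\beta\operatorname{dist}(\zeta,z)\le\|u-2\beta z\|+2\beta\rho .$$
The label term does not depend on $u$ and averages to $1/4$. Thus $R_1^*\le\tau$.

*No instances.* Fix a policy, and let $(\zeta(z),a(z))$ be its decision at $2\beta z$. Its empirical cost is $1/4+\beta\mu$, where $\mu$ is the average of $\operatorname{dist}(\zeta(z),z)$ over $P$.

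Call a label *rare at $i$* if it equals $a_i(z)$ for at most a fraction $160^{-d}/2$ of the points $z\in P$, and *frequent* otherwise. Each vertex has at most $2\cdot160^d$ frequent labels. Let $\theta$ be the fraction of pairs $(i,z)$ for which $a_i(z)$ is rare at $i$.

*Case 1: $\mu\ge3\rho$.* The empirical cost is already at least $\tau+3\varepsilon$.

*Case 2: $\theta\ge1/8$.* Fix $i$ and a label that is rare at $i$. Let $F\subseteq P$ be the set of points where it is used, so that $\nu(F)\le160^{-d}$. Let $F^\circ$ consist of those $z\in F$ for which every point of $\eta\mathbb Z^d$ within distance $\delta$ of $z$ belongs to $F$. Then
$$F^\circ+Q+(\delta/2)K\subseteq F+Q.$$
Indeed, a point of $z+Q+(\delta/2)K$ lies in the cell of a lattice point within distance $\delta/4+\delta/2+\delta/4$ of $z$.

If $F^\circ$ is nonempty, the Brunn–Minkowski inequality gives
$$\nu(F^\circ)^{1/d}\le\nu(F)^{1/d}-\delta/2\le(1-80\delta)\,\nu(F)^{1/d}.$$
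Since $80\delta d\le1$, it follows that $|F\setminus F^\circ|\ge40\delta d\,|F|$. This also holds when $F^\circ$ is empty.

Sum over vertices and rare labels, and discard the points counted in (G2). For at least a fraction $40\delta d\,\theta-4\delta d\ge\delta d$ of the pairs $(i,z)$, there is $z'\in P$ with $\|z-z'\|\le\delta$ and $a_i(z')\ne a_i(z)$.

For such a pair, a quarter of the maps $\phi$ satisfy $\phi(a_i(z))=0$ and $\phi(a_i(z'))=1$. Using the decision at $z'$ raises the cost of these samples by at least $1/2-3\beta\ge1/4$. Thus at least a fraction $\delta d/4=36\varepsilon$ of the samples are $(2\beta\delta,1/4)$-exposed. By (4),
$$\hat Z_\Gamma\ge\tfrac14+9\varepsilon=\tau+3\varepsilon.$$

*Case 3: $\mu<3\rho$ and $\theta<1/8$.* We show that this cannot occur. Call $z$ *good* if $\|\zeta(z)-z\|\le12\rho$ and at most a quarter of the vertices have rare labels at $z$. By Markov's inequality, at least a quarter of $P$ is good.

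By (G1), each site is chosen by at most $2(13\rho)^d|P|$ good points. Good points therefore choose at least $(13\rho)^{-d}/8$ sites. The number of distinct matchings at these sites is at least
$$\frac{(13\rho)^{-d}}8\cdot\frac{\Delta}{2|\mathcal N|}\ge\frac{\Delta}{16\cdot39^d}.$$
At a good point $z$, at least half the edges of $M_{\zeta(z)}$ have frequent labels at both ends, and these labels satisfy the edges. Hence at least a fraction $39^{-d}/32$ of all edges can be satisfied by frequent labels.

Give each vertex an independent, uniformly random frequent label, or any label if it has none. The expected fraction of satisfied edges is at least
$$\frac1{32\cdot39^d\,(2\cdot160^d)^2}>10^{-9d},$$
which is impossible in a no instance.

Lemma 2 now applies with $\varepsilon/\Gamma=\rho d/(31104\,\varepsilon^2)$. □

**Proof of Theorem 3.** By Håstad (2001), it is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which every assignment falsifies at least $1/9$ of the clauses.

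*Equations.* Introduce a variable $y_l$ for each literal $l$, and two fresh variables $y',y''$ for each clause. For the clause $l_1\vee l_2\vee l_3$, write the four equations
$$y_{l_i}+y_{\neg l_i}=1\quad(i=1,2,3),\qquad y_{l_1}+y_{l_2}+y_{l_3}+y'+y''=3.$$
Denote the resulting list by $a_r^\top y=b_r$, $r\in[E]$. A satisfiable formula gives a binary solution $y^*$.

Conversely, let $y$ have entries in $\{-1,0,1\}$. Declare a variable true when its positive literal has value 1. If all four equations of a clause hold, its literals have binary values that agree with this assignment, and one of them is 1. Therefore, in a no instance,
$$\text{every }y\text{ with entries in }\{-1,0,1\}\text{ violates at least }E/36\text{ equations.} \tag{7}$$

*Geometry.* Let $t\le d$ be a power of two. There are a rational matrix $T\in\mathbb R^{d\times t}$ and a rational $\Lambda\ge t^\alpha/4$ with
$$\|Te_j\|_p\le1\quad(j\in[t]),\qquad \|Tz\|_p\ge\Lambda\|z\|_1/t\quad(z\in\mathbb R^t). \tag{8}$$
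For $p\le2$, use the identity matrix and Hölder's inequality. For $p>2$, use $t^{-1/p}H$, where $H$ is a Hadamard matrix, and note that
$$t^{-1/p}\|Hz\|_p\ge t^{-1/2}\|Hz\|_2=\|z\|_2\ge t^{-1/2}\|z\|_1.$$
Append zero rows, and round the scale factors down to rationals.

Let $\varepsilon\le1/8640$ and set
$$\beta=24\varepsilon,\qquad\lambda=2\beta/\Lambda,\qquad q=\lfloor1/(8640\varepsilon)\rfloor,\qquad\tau=1/4.$$

*Decisions and samples.* A decision consists of $w\in\{0,1\}^t$ and $t$ binary copies $y^1,\dots,y^t$ of the vector $y$, with no constraints. There are two kinds of samples.

- *Anchors.* For each $\xi\in\{0,1\}^t$, place $tqE$ samples at $\lambda T\xi$, each with cost $\beta\|w-\xi\|_1/t$.
- *Probes.* For each edge $(\xi,\xi+e_j)$ of the cube, each $k\in\{0,\dots,q-1\}$ and each $r\in[E]$, place two samples at $\lambda T(\xi+(k/q)e_j)$. Their costs are $\frac12\pm\frac1{10}(a_r^\top y^j-b_rw_j)$.

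Each kind makes up half of the $S=2^{t+1}tqE$ samples. Every cost is an affine function of the binary choices with values in $[0,1]$. Such a function is its minimum plus a nonnegative combination of choices and their complements. Charging the minimum to both items of one pair expresses it in the form of Example 2, with $\hat v_s\in[0,1]^n$.

*Yes instances.* At $u$, choose $w$ to minimize $\|u-\lambda Tw\|_p$, and set $y^j=w_jy^*$. Every probe then has cost $1/2$ under every decision that the policy uses. For an anchor at $\lambda T\xi$, (8) gives
$$\beta\|w-\xi\|_1/t\le\tfrac12\|\lambda T(w-\xi)\|_p\le\|u-\lambda T\xi\|_p.$$
Hence $R_1^*\le\tau$.

*No instances.* Fix a policy. Let $\mu$ be the fraction of pairs $(\xi,j)$ for which the decision at $\lambda T\xi$ has $w_j\ne\xi_j$. The two signs of each probe cancel, so the empirical cost is $\tau+\beta\mu/2$. If $\mu\ge1/4$, this is at least $\tau+\beta/8=\tau+3\varepsilon$.

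Otherwise, at least half of the cube edges $(\xi,\xi+e_j)$ have $w_j=0$ at the first end and $w_j=1$ at the second. On such an edge, apply (7) to the difference between the two end values of $y^j$. For at least $E/36$ equations, the integer $a_r^\top y^j-b_rw_j$ differs between the ends. It therefore changes in one of the $q$ steps along the edge. One of the two probes at the start of that step is $(\lambda/q,1/10)$-exposed.

The exposed fraction is thus at least
$$\pi=\frac12\cdot\frac12\cdot\frac1{36}\cdot\frac1{2q}=\frac1{288q}.$$
With $\Gamma=\pi\lambda/q$, (4) gives $\hat Z_\Gamma\ge\tau+1/(2880q)\ge\tau+3\varepsilon$. Lemma 2 applies with
$$\varepsilon/\Gamma=6q^2\Lambda\ge t^\alpha/(17280\,\varepsilon)^2 .$$

For (a), let $t$ be the largest power of two not exceeding $d$. For (b), let $d=t$ be the largest power of two not exceeding $\log E$. Then $S\le E^3$ for all large $E$, so $t\le\log S\le6t$. Both reductions run in polynomial time. □

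**Proof of Proposition 1.** Use the preceding construction with $t=T=\Lambda=q=1$, $\beta=2^{-S^k}/20$, $\lambda=2\beta$ and $\mathcal U=[0,\lambda]$. The instance has polynomial bit size. The policy built for yes instances is constant on each half of $\mathcal U$.

In a no instance, every policy has empirical cost at least $\tau$. Either this cost exceeds $\tau$, or some sample is $(2\beta,1/10)$-exposed. In both cases, $R_\kappa>\tau$ for all $\kappa<1/(20\beta)=2^{S^k}$. □

**Proof of Theorem 4.** Fix $\kappa>0$ and put $\rho=\varepsilon/(2\kappa)$. Regard $h^\kappa_s$ as an affine function of $y$, with gradient $a_s$. Assumption 1 gives $\|a_s\|_1\le1$. Solve the linear program
$$A=\min\Big\{\frac1S\sum_sh^\kappa_s(f_s):\ f_s\in[0,1]^{n/2},\ \ \|f_s-f_{s'}\|_\infty\le\frac\sigma\rho\|\hat u_s-\hat u_{s'}\|\ \ \forall s,s'\Big\}.$$

To bound $A$, take any policy $\boldsymbol y$ and a random partition from the definition of separability. Choose one sample location in each part, and let $z(s)$ be the location chosen in the part containing $\hat u_s$. The vectors $f_s=\mathbb E[\boldsymbol y(z(s))]$ are feasible, because $z(s)=z(s')$ unless the two locations are separated. Taking $u=z(s)$ in (1) shows that their objective value is at most $R_\kappa(\boldsymbol y)+\kappa\rho$. Hence $A\le R_\kappa^*+\varepsilon/2$.

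Now take an optimal solution $(f_s)$, and for $\theta\in(0,1)$ define
$$\bar f_i(u)=\min_s\Big\{f_{si}+\frac\sigma\rho\|u-\hat u_s\|\Big\},\qquad \boldsymbol y^\theta_i(u)=\mathbb 1\{\bar f_i(u)>\theta\}.$$
Each $\bar f_i$ is $(\sigma/\rho)$-Lipschitz and equals $f_{si}$ at $\hat u_s$.

Put $\delta=\varepsilon\rho/(4\sigma)$, so that $1/\delta=8\sigma\kappa/\varepsilon^2\ge\kappa$. Within distance $\delta$ of $\hat u_s$, choice $i$ can change only if $|f_{si}-\theta|\le\varepsilon/4$. Beyond that distance, the transport penalty at rate $1/\delta$ exceeds any gain. Therefore
$$R_{1/\delta}(\boldsymbol y^\theta)\le F(\theta):=\frac1S\sum_s\Big[h_s^\kappa(\boldsymbol y^\theta(\hat u_s))+\sum_i|a_{si}|\,\mathbb 1\{|f_{si}-\theta|\le\varepsilon/4\}\Big].$$
For uniformly random $\theta$, the vector $\boldsymbol y^\theta(\hat u_s)$ has mean $f_s$. Thus $\mathbb E[F(\theta)]\le A+\varepsilon/2\le R^*_\kappa+\varepsilon$.

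The function $F$ is piecewise constant with $O(nS)$ breakpoints, so we can minimize it by enumeration. Lemma 1 applies with $B(\kappa)=\min_\theta F(\theta)$ and $C=8\sigma/\varepsilon^2$. □
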